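# A non-ergodic Adaptive Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haario, Saksman and Tamminen indicate two modifications of their Adaptive Metropolis (AM) algorithm that preserve exactness: the proposal may be uniform on a parallelepiped, and the covariance may be updated only every $n_0$th step. We show that the two cannot be combined if the parallelepiped is laid along the principal axes of the covariance. For every sufficiently large $n_0$ we construct a density on a planar annulus, bounded above and away from zero, for which the chain violates the weak law of large numbers from every initial distribution. The mass of a certain small set is overestimated by any prescribed factor. With $n_0=1$ the same algorithm is exact on the same targets.

2020 Mathematics Subject Classification: 65C05, 60J22.
Keywords: adaptive MCMC, counterexample, ergodicity, Metropolis algorithm, principal axes

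## 1 Introduction

The AM algorithm [Haario *et al.* 2001] computes its proposal covariance from the whole history of the chain. It satisfies a strong law of large numbers for bounded densities with bounded support. The appendix of that paper shows that a fixed window of history produces bias. The explanation is that a covariance computed from $t$ states changes by only $O(1/t)$ per step. Remarks 3–5 of the paper extend the conclusion to uniform proposals on parallelepipeds and to updating every $n_0$th step.

The later theory mostly requires that successive kernels become close. See [Atchadé and Rosenthal 2005], [Andrieu and Moulines 2006], [Roberts and Rosenthal 2007] and [Saksman and Vihola 2010]. In [Fort *et al.* 2016] the parameter update may be discontinuous, but the kernel must be Hölder continuous in the parameter. Continuity is unnecessary if the intervals between updates grow fast enough [Chimisov *et al.* 2018], [Laitinen and Vihola 2024]. These results do not decide the case of eigenvectors recomputed at fixed intervals, since eigenvectors are discontinuous at a multiple eigenvalue.

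Our main result, Theorem 1, shows that exactness can fail in this case. The familiar counterexamples react to the most recent steps [Haario *et al.* 2001], [Roberts and Rosenthal 2007], or escape to infinity [Łatuszyński *et al.* 2013]. In ours the state space is bounded, the kernels are simultaneously uniformly ergodic, and each new proposal has exactly the AM covariance computed from all previous states. We know of no earlier counterexample of this kind.

The mechanism is as follows. For an isotropic target, the traceless part of the unnormalized covariance performs a planar random walk whose argument determines the principal axes. Delayed updating gives the walk a drift inversely proportional to its distance from the origin. We design the target so that this drift confines the walk. The two empirical eigenvalues are then within $O(1/t)$ of each other for a positive fraction of the time, in expectation, and a single long stay of the chain can turn the axes.

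Several ingredients are borrowed. Lyapunov functions for drifts of this size go back to [Lamperti 1960]. The effect of feedback delay on noise-induced drift is discussed in [Pesce *et al.* 2013], and transport by coefficients oscillating out of phase in [Büttiker 1987]. We also use the splitting technique of [Nummelin 1984] and the Poisson equation as in [Andrieu and Moulines 2006].

Section 2 describes the algorithm. Section 3 constructs the target and derives Theorem 1 from an auxiliary result, which is proved in Section 4. Section 5 checks exactness for $n_0=1$. The Appendix shows that, if arbitrary measurable rules are admitted, every $n_0\ge2$ fails for every bounded target with bounded support.

## 2 Description of the algorithm

Let $\pi$ be a density on a bounded set $S\subset\mathbb R^2$. Fix $s_d>0$ and $\varepsilon>0$. Denote by $\overline X_t$ and $\Sigma_t$ the empirical mean and covariance of $X_0,\dots,X_{t-1}$, and put
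$$C_t=s_d\Sigma_t+s_d\varepsilon I .$$
If $C$ has eigenvalues $\lambda_1\ge\lambda_2>0$ and orthonormal eigenvectors $e_1,e_2$, set
$$Q(C)=\{y:\ |y\cdot e_i|\le\sqrt{3\lambda_i},\ i=1,2\}.$$
When $\lambda_1=\lambda_2$ we use the coordinate axes. The uniform distribution on $Q(C)$ has covariance $C$.

From now on we write $L$ for the updating interval $n_0$. *Block $j$* consists of the times $jL\le t<(j+1)L$.

**Definition 1** *In the principal-axes AM chain, each state $X_t$ of block $j$ is obtained from $X_{t-1}$ by a Metropolis step whose proposed increment is uniform on $Q(C_{jL})$. As long as $jL\le t_0$, a fixed positive definite $C_0$ is used instead.*

We identify $\mathbb R^2$ with $\mathbb C$. Thus $x^2$ is a complex square, while a dot denotes the real inner product. Put
$$Z_t=\sum_{i<t}(X_i-\overline X_t)^2 .$$
The eigenvalues of $\Sigma_t$ differ by $|Z_t|/(t-1)$, and the first principal axis has angle $\frac12\arg Z_t$. At the updates we write
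$$T_j=Z_{jL}/L,\qquad x_j=X_{jL-1},\qquad \bar x_j=\overline X_{jL},\qquad \mathcal F_j=\sigma(X_t:t<jL).$$

A rectangle is described by $\gamma=(\varphi,a_1,a_2)$, where $\varphi/2$ is the angle of the first axis and $a_1,a_2$ are the half-sides. In the distance $|\gamma-\gamma'|$ the angle $\varphi$ is taken modulo $2\pi$. The proposal density is $q_\gamma$ and the Metropolis kernel is $P_\gamma$. After the initial period the half-sides lie between
$$r_0=\sqrt{3s_d\varepsilon}$$
and a constant determined by $S$, $s_d$ and $\varepsilon$. Only such rectangles are considered below.

**Remark 1** Remark 4 of [Haario *et al.* 2001] does not specify how the parallelepiped is derived from $C_t$. The image of a cube under the Cholesky factor or the symmetric square root depends on $C_t$ in a Lipschitz manner. Our example does not apply to those choices.

## 3 Non-ergodicity of the chain

**Theorem 1** *Let $s_d,\varepsilon>0$ and $K>1$. There are an annulus $S\subset\mathbb R^2$ and an integer $L_0$ with the following property. For every $L\ge L_0$ there are a density $\pi$ on $S$, bounded above and away from zero, and a set $A$ with $\pi(A)>0$, such that the principal-axes AM chain satisfies*
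$$\liminf_{n\to\infty}\frac1n\sum_{t<n}\mathbf P(X_t\in A)\ \ge\ K\pi(A)$$
*for all $C_0$, $t_0$ and all initial distributions on $S$. In particular, the averages of $1_A(X_t)$ do not converge to $\pi(A)$ in probability.*

The target consists of a smooth background and of traps, in which the chain rests for about one block. The rate of escape from a trap depends on the orientation of the rectangle. We first choose these rates.

The function
$$\theta(D)=\int_0^1e^{-s/D}\,ds$$
is strictly increasing on $(0,\infty)$. For a vector $w$, let $\partial_w=w\cdot\nabla$. If $D$ is a positive function of $\varphi=\arg T$, define on $T\neq0$
$$\mathcal L_{w,D}V=D\,\partial_w^2V+\theta(D)\,\partial_wD\,\partial_wV .\tag{1}$$
This operator will describe the effect on $T_j$ of a trap at $y$, with $w=y^2$ and mean holding time $D$ blocks.

**Lemma 2** *There are unit vectors $w_1,\dots,w_6$, smooth positive functions $D_1,\dots,D_6$ of period $\pi$, and a function $V(T)=|T|^2v(\varphi)$ with $v\ge\frac12$ smooth, such that $\sum_{i\le6}\mathcal L_{w_i,D_i}V\le-3$.*

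*Proof.* Let $w_l=w_{l+3}$, $l=1,2,3$, be the cube roots of unity. The matrices $w_lw_l^T$ form a basis of the symmetric matrices, and their sum is $\frac32I$. Take $D_l=\frac12+g_l$ and $D_{l+3}=\frac16-g_l$.

Let $\Theta'=\theta$. The map $g\mapsto\Theta(\frac12+g)+\Theta(\frac16-g)$ has positive derivative at $0$. Hence, given a smooth matrix function $M(\varphi)=\sum_lm_l(\varphi)w_lw_l^T$ of sufficiently small supremum norm, we can choose $g_l$ so that $\Theta(D_l)+\Theta(D_{l+3})-m_l$ is constant. Then
$$\sum_i\mathcal L_{w_i,D_i}V=\Delta V+(\operatorname{div}M)\cdot\nabla V .$$
Write $e=(\cos\varphi,\sin\varphi)$ and $n=de/d\varphi$. For $M=M_1nn^T+M_2(en^T+ne^T)$ the right side equals
$$4v+v''+2v(M_2'-M_1)+v'(M_1'+2M_2).$$
Fix a small $\delta>0$, let $N$ be even, and set
$$M_1=\delta\cos N\varphi,\qquad M_2=-\delta\sin N\varphi-\tfrac{\delta^2}4\sin2N\varphi,\qquad v=1-\tfrac{2\delta}N\cos N\varphi .$$
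The terms of order $N$ are
$$v''+2M_2'+v'M_1'=-\delta^2N(\cos2N\varphi+2\sin^2N\varphi)=-\delta^2N .$$
The other terms are bounded uniformly in $N$, so a large $N$ will do. $\square$

**The geometry.** Put $a=\sqrt{3s_d(r_0^2+\varepsilon)}$, the half-side of the square that corresponds to $\Sigma_t=r_0^2I$. Choose $z_1,\dots,z_8$ such that $z_i^2$ has direction $w_i$ for $i\le6$, while $\arg z_7^2=0$ and $\arg z_8^2=\pi/2$. Choose their moduli and a number $\rho$ so that the discs of radius $2a$ about the $z_i$, together with their images under quarter turns, are disjoint and lie in $\{2r_0<|x|<\rho-1\}$. Let
$$S=\{r_0/4\le|x|\le\rho\}.$$

The traps with $i\le6$ are called *drivers*. Their desired rates are $k_i^*=1/D_i$, and their weights are $\mu_i=|z_i|^{-4}$.

The traps with $i=7,8$ are called *probes*. They depend on two parameters $\kappa\in(0,1)$ and $\mu_*>0$, and their weights are $\mu_7=\mu_8=\mu_*$. Their desired rates $k_i^*$ are smooth, have period $\pi$, and take values in $[\kappa,1]$. We require $k_i^*(\varphi)=\kappa$ when the distance from $\varphi$ to $\arg z_i^2$ modulo $\pi$ is at most $\pi/8$, and $k_i^*(\varphi)=1$ when it is at least $\pi/4$.

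**The background.** For $|y|\le2a$ define
$$\pi_0(z_i+y)=h_i+b_i(|y|)\,k_i^*(2\arg y-\pi/2).$$
Here $h_i>0$ is small, and $b_i\ge0$ is smooth, vanishes on $[0,\sqrt2a-h_i]$, and is normalized so that $b_i(|y|)$ has mean one over $[-a,a]^2$.

Extend $\pi_0$ to a smooth positive function on $S$, invariant under quarter turns. By adding a multiple of a radial bump near the inner or the outer boundary, we arrange that the normalized $\pi_0$ has covariance $r_0^2I$. Put
$$k_\gamma(y)=\int_Sq_\gamma(x-y)\pi_0(x)\,dx,\qquad k(y,\varphi)=k_{(\varphi,a,a)}(y).$$

Only the corners of the square meet the support of $b_i$, and at the corners $2\arg y-\pi/2=\varphi$ modulo $\pi$. Thus $k(z_i,\cdot)-h_i$ is the convolution of $k_i^*$ with a probability density supported within $O(h_i)$ of zero. It follows that $k(z_i,\cdot)\to k_i^*$ in $C^1$ as $h_i\to0$.

Let $E_i$ be the union of a disc of radius at most $a/4$ about $z_i$ and its quarter turns. A quarter turn preserves $k(y,\cdot)$ and changes the sign of $y^2$, and (1) is even in $w$. By Lemma 2 we can therefore take $h_i$ and $E_i$, $i\le6$, so small that
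$$\sum_{i\le6}\mu_i\sup_{y\in E_i}\mathcal L_{y^2,\,1/k(y,\cdot)}V(T)\le-2\qquad(T\ne0).\tag{2}$$
These choices, and the functions $k(y,\cdot)$ on $E_1,\dots,E_6$, do not depend on $\kappa$ or $\mu_*$.

For $i=7,8$ we take $h_i$ and $E_i$ so small that, for $y\in E_i$,
$$\tfrac12k_i^*\le k(y,\cdot)\le2k_i^*,\qquad |\arg y^2-\arg z_i^2|\le\pi/16\pmod\pi.\tag{3}$$

**The traps.** Put $p=L^{-1/2}$ and $\beta=p/L$. In Sections 3 and 4, $c$ and $c'$ denote positive constants that may depend on all the choices above, but not on $L$, on time or on the initial data. The symbols $O$ and $o$ refer to $L\to\infty$. The threshold in "for large $j$" may depend on $L$ and on the initial data.

Choose $B_i\subset E_i$, invariant under quarter turns and of area $\mu_i\beta\int_S\pi_0$, so that every line meets $B=\bigcup_iB_i$ in length at most $c\beta$. Concentric rings in the outer half of each disc, with spacing $\beta$ and a common width of order $\beta^2$, have this property. Indeed, a line meets any one ring in length $O(\beta)$. It meets the $l$th ring beyond its closest point to the centre in length $O(\beta^2/\sqrt{l\beta})$, and there are $O(1/\beta)$ rings.

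By integration, $B$ meets a strip of width $h$ in area at most $c\beta h$, and
$$\sup_{z\in\mathbb C}\int_B\frac{dy}{|y-z|}\le c\beta.\tag{4}$$

The target $\pi$ is proportional to the function that equals $\pi_0$ on $\Omega=S\setminus B$ and equals $L$ on $B$. We set $A=B_7\cup B_8$. Then $\pi(B_i)=(1+o(1))\mu_ip$. The functions $x$ and $x^2$ integrate to zero over both $\Omega$ and $B$.

The proof of Theorem 1 rests on the following result.

**Theorem 3** *There is a number $R$, independent of $\kappa$, such that for every $\kappa$ one can choose $\mu_*>0$ and a constant $c_1$ for which the following hold for all large $L$.*

(i) *The event $G_j=\{|\bar x_j|+\|\Sigma_{jL}-r_0^2I\|\le c_1p\}$ fails with probability exponentially small in $j$. Moreover, $\mathbf P(x_j\in B)\le cp$ for large $j$.*

(ii) *For large $j$, on $G_j\cap\{x_j\in\Omega\}$ we have $\mathbf P(x_{j+1}\in A\mid\mathcal F_j)\ge p\mu_*/3$.*

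(iii) $\displaystyle\liminf_{n\to\infty}\frac1n\sum_{j\le n}\mathbf P(|T_j|\le R)\ge1/R$.

*Proof of Theorem 1.* Suppose that $G_j$ holds, $x_j\in\Omega$, $|T_j|\le R$ and $x_{j+1}=y\in B_i$ with $i\in\{7,8\}$. Then $|T_{j+1}|\le R+8\rho^2$. As long as the chain rests at $y$,
$$T_{j+1+l}=T_{j+1}+\frac{l(j+1)}{j+1+l}\,(y-\bar x_{j+1})^2 .$$
By (3) there is an integer $l_0$, depending only on $R$ and $S$, with the following property. For $L$ and $j$ large and $l_0\le l\le l_0+\lceil1/\kappa\rceil$, the argument of $T_{j+1+l}$ is within $\pi/8$ of $\arg z_i^2$ modulo $\pi$.

Throughout this period the half-sides are $a+O(p)$, so the probability of a move in one step is $(k(y,\varphi)+O(p))/L$. This is at most $3/L$ in the first $l_0$ blocks, and at most $3\kappa/L$ in the next $\lceil1/\kappa\rceil$ blocks. The chain therefore rests through all these blocks with probability at least $e^{-4l_0-8}$.

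Resting periods that belong to different $j$ are disjoint, because $x_j\in\Omega$. Theorem 3 gives, for large $L$,
$$\liminf_{n\to\infty}\frac1n\sum_{t<n}\mathbf P(X_t\in A)\ge\frac1{2R}\cdot\frac{p\mu_*}3\cdot\frac{e^{-4l_0-8}}\kappa .$$
Now $\pi(A)\le3p\mu_*$, and neither $R$ nor $l_0$ depends on $\kappa$. It suffices to choose $\kappa$ small, then $\mu_*$, and finally $L_0$. $\square$

**Remark 2** The target depends on $L$, and $\pi(A)$ is of order $L^{-1/2}$. Thus the error that we exhibit is large in relative terms only. We do not know whether the principal-axes chain can fail for small values such as $L=2$.

## 4 Proof of Theorem 3

The following bounds hold for all rectangles and all large $L$.

- From any state, accepted moves have density at most $c$. In particular, a move to a new point of $B$ has probability at most $c\beta$.
- From $B$, a move to $\Omega$ has probability between $c'/L$ and $c/L$.
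- From $x\in\Omega$, moves to points of $\Omega$ within distance $r_0$ have density at least $c'$.

Let $\nu$ be the uniform distribution on $S_0=\{r_0/4\le|x|\le r_0/2\}$. Then $P_\gamma(x,\cdot)\ge\delta_0\nu$ for $x\in S_0$, with a fixed $\delta_0>0$. We realize a step from $S_0$ by drawing from $\nu$ with probability $\delta_0$, and call this a *regeneration*. Let $\tau$ be the number of steps until the next regeneration, and put $W=1+L1_B$.

**Lemma 4** (a) *If the chain starts at $x$ and the rectangles are chosen in any non-anticipating way, then*
$$\mathbf E\tau\le cW(x),\qquad \mathbf E\tau^l\le cL^{l-1}(p+L1_B(x))\quad(l=2,3).$$

(b) *If $|g|\le W$, then $|(P_\gamma-P_{\gamma'})g|\le c|\gamma-\gamma'|$.*

(c) *For bounded $f$ with $\pi(f)=0$ there are functions $u^f_\gamma$, linear in $f$, such that, with $\gamma$ the rectangle of block $j$,*
$$\mathbf E\Big(\frac1L\sum_{t\in\text{block }j}f(X_t)\,\Big|\,\mathcal F_j\Big)=u^f_\gamma(x_j)-\mathbf E\big(u^f_\gamma(x_{j+1})\mid\mathcal F_j\big).\tag{5}$$
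*If $|f|\le1$, the difference $u^f_\gamma(y)-1_B(y)f(y)/k_\gamma(y)$ is bounded by $c(p^2+p1_B(y))$ and is Lipschitz in $\gamma$ with the same constant. If in addition $f=0$ on $B$, the block mean in (5) has conditional second moment at most $cp^2$.*

*Proof.* (a) The annulus is connected and the area of $B$ tends to zero. Hence from any point of $\Omega$ a regeneration occurs within a fixed number of steps with probability at least $c'$. The expected time spent in $\Omega$ before $\tau$ is thus at most $c$.

The expected number of entries into $B$ before $\tau$ is then at most $c\beta$, and each stay has mean at most $cL$. So the expected time in $B$ is at most $c(p+L1_B(x))$. This bounds $\mathbf E\tau$. The higher moments follow inductively from $\tau^l\le l\sum_{t<\tau}(\tau-t)^{l-1}$.

(b) With $\alpha$ the acceptance probability,
$$(P_\gamma-P_{\gamma'})g(x)=\int(q_\gamma-q_{\gamma'})(y-x)\,\alpha(x,y)\,(g(y)-g(x))\,dy .$$
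The symmetric difference of the rectangles lies in eight strips of width $c|\gamma-\gamma'|$. Hence $|q_\gamma-q_{\gamma'}|(\cdot-x)$ has integral at most $c|\gamma-\gamma'|$ over $\Omega$, and at most $c\beta|\gamma-\gamma'|$ over $B$. The remaining factor is $O(1)$ for $y\in\Omega$ and $O(L)$ for $y\in B$.

(c) For the chain with fixed kernel $P_\gamma$, let $U_\gamma(x)=\mathbf E_x\sum_{t<\tau}f(X_t)$. The expected occupation measure of a regeneration cycle is proportional to $\pi$. Therefore $\nu(U_\gamma)=0$ and $U_\gamma-P_\gamma U_\gamma=f$. This gives (5) with $u_\gamma^f=(U_\gamma-f)/L$.

By (a), $|U_\gamma|\le cW$. Furthermore,
$$U_\gamma-U_{\gamma'}=\sum_{t\ge0}(P_\gamma-\delta_01_{S_0}\otimes\nu)^t(P_\gamma-P_{\gamma'})U_{\gamma'},$$
so (a) and (b) yield $|U_\gamma-U_{\gamma'}|\le c|\gamma-\gamma'|W$. Since $1/L=p^2$, this proves the assertion on $\Omega$.

At $y\in B$, with $q=q_\gamma(\cdot-y)$, the Poisson equation reads
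$$f(y)=\frac{k_\gamma(y)U_\gamma(y)}L-\frac1L\int_\Omega q\pi_0U_\gamma-\frac{U_\gamma(y)}L\int_Bq\pi_0+\int_Bq\,(U_\gamma(y)-U_\gamma).$$
The last three terms, and their Lipschitz constants in $\gamma$, are $O(p)$. The function $k_\gamma(y)$ is Lipschitz and bounded below, so the assertion holds on $B$.

Finally, if $f=0$ on $B$, then $|U_\gamma|\le c$ everywhere. The block sum is then a martingale with bounded increments plus a bounded term. $\square$

*Proof of Theorem 3(i).* The one-step bounds give
$$\mathbf P(x_{j+1}\in B\mid\mathcal F_j)\le(1-c')1_B(x_j)+cp .$$
Thus $\mathbf P(x_j\in B)\le cp$ for large $j$. By Azuma's inequality, $\sum_{j\le n}1_B(x_j)\le cpn$ outside an event of exponentially small probability.

By Lemma 4(c), the conditional mean in (5) is at most $c(p+1_B(x_j))$ in modulus. We apply this and Azuma's inequality to the centred monomials of degrees one and two. The claim follows because $\pi$ has mean zero and covariance $r_0^2I+O(p)$. $\square$

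We next describe a single block. Put
$$Y_j=\frac1L\sum_{t\in\text{block }j}X_t^2\,1_B(X_t).$$
Consider a function $\Psi(Y,y)$, $|Y|\le\rho^2$, that is bounded, is Lipschitz in $Y$, takes a common value $\Psi(Y,*)$ for all $y\in\Omega$, and satisfies $\Psi(0,*)=0$. For $y\in B$ and $k=k(y,\varphi)$ define
$$J_t\Psi(y)=e^{-kt}\Psi(ty^2,y)+\int_0^tke^{-ks}\Psi(sy^2,*)\,ds .$$

**Lemma 5** *On $G_j$, with $\varphi$ the angle used in block $j$,*
$$\mathbf E(\Psi(Y_j,x_{j+1})\mid\mathcal F_j)=1_B(x_j)\big(J_1\Psi(x_j)+o(1)\big)+\int_Bk\int_0^1J_t\Psi(y)\,dt\,\pi(dy)+o(p).$$
*The errors depend on $\Psi$ only through its supremum and Lipschitz constant.*

*Proof.* Suppose that the chain is at $y\in B$ and that $tL$ steps of the block remain. Except with probability $O(p)$, it makes no further move to a point of $B$. It leaves $y$ after a geometric time with parameter $(k+O(p))/L$. The resulting expectation is $J_t\Psi(y)+o(1)$. This settles the case $x_j\in B$, since the integral in the statement is $O(p)$.

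Now let $x_j\in\Omega$. Two moves to points of $B$ have probability $O(p^2)$, so it suffices to sum over the time and place of entry. In stationarity, reversibility shows that a given step leads from $\Omega$ to $dy\subset B$ with probability
$$\pi(dy)P_\gamma(y,\Omega)=\pi(dy)(k+O(p))/L .$$
The Metropolis chain for $\pi$ restricted to $\Omega$ is uniformly ergodic, with constants independent of $L$ and $\gamma$. Coupling with it gives $\|P_\gamma^l(x_j,\cdot)-\pi\|\le ce^{-c'l}+cp$ for $l\le L$. Replacing the true entry probabilities by the stationary ones thus costs $c\beta(1+pL)=O(p^2)$ in total. What remains is a Riemann sum for the integral. $\square$

*Proof of Theorem 3(ii).* Take $\Psi=1_A(y)$. The integral in Lemma 5 becomes $\int_A(1-e^{-k})\,d\pi$. For every $\varphi$, one of the two probes has $k\ge\frac12$ by (3). Since $1-e^{-1/2}>\frac13$, (ii) follows. $\square$

The same choice of $\Psi$ gives $\mathbf P(x_{j+1}\in A)\le e^{-\kappa/2}\mathbf P(x_j\in A)+2\mu_*p+o(p)$. Hence, for large $L$ and $j$,
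$$\mathbf P(x_j\in A)\le\frac{3\mu_*p}{1-e^{-\kappa/2}}.\tag{6}$$

A bias in the empirical mean would give $T_j$ a constant drift and destroy the confinement. The next lemma excludes this by symmetry.

**Lemma 6** *For large $L$ and $j$, $\mathbf E|\bar x_j|^2\le cp/j$.*

*Proof.* Condition on a regeneration at a large time $\sigma$, so that $X_\sigma\sim\nu$, and on the earlier states. Let $\sigma'$ be the next regeneration time and $\zeta=\sum_{\sigma\le t<\sigma'}X_t$. By Lemma 4(a), $\mathbf E|\zeta|^2\le cpL$ and
$$\mathbf P(\sigma'-\sigma\ge i)\le h(i):=c\min(1,\ i^{-1},\ pLi^{-2},\ pL^2i^{-3}).$$
Note that $\sum_{i\ge0}h(i)\le c\log L$ and $\sum_iih(i)\le cpL\log L$.

We claim that, if $|\overline X_\sigma|\le r_0/16$, then
$$|\mathbf E\zeta|\le\eta_\sigma|\overline X_\sigma|+cpL/\sigma,\tag{7}$$
where $\eta_\sigma\ge0$ is a deterministic sequence of period $L$ whose mean is $o(1)$.

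Replace the states before $\sigma$ by their negatives. The target, the splitting and all rectangles are centrally symmetric, so this changes the sign of $\mathbf E\zeta$. Let $\gamma(t)$ and $\tilde\gamma(t)$ be the rectangles for the step from $X_t$ when the same cycle is appended to the original and to the reflected history. Exchange the two transition rules one step at a time. The expected remaining sum is bounded by $cW$, so Lemma 4(b) gives
$$2|\mathbf E\zeta|\le c\,\mathbf E\sum_{\sigma\le t<\sigma'}|\gamma(t)-\tilde\gamma(t)|.\tag{8}$$

Fix $c_2\in(0,\frac12)$ so small that $|\overline X_t|\le r_0/8$ for $\sigma\le t\le(1+c_2)\sigma$. The later terms of (8) contribute at most $c\,\mathbf E(\sigma'-\sigma)^2/\sigma\le cpL/\sigma$.

The two rectangles agree until the first update after $\sigma$. At an update time $n>\sigma$, the two matrices $(n-1)\Sigma_n$ differ by at most $c|\overline X_\sigma|(n-\sigma)$. The rectangles then differ by at most $c|\overline X_\sigma|(n-\sigma)/|Z_n|$. They are used for at most $cW(X_{n-1})$ further steps of the cycle in expectation. The remaining part of (8) is therefore at most
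$$c|\overline X_\sigma|\sum_n\mathbf E\Big(1_{\{n\le\sigma'\}}\frac{(n-\sigma)W(X_{n-1})}{|Z_n|}\Big),\tag{9}$$
where $n$ runs through the multiples of $L$ in $(\sigma,(1+c_2)\sigma+1]$.

Let $t=\sigma+i$ be the time at which the chain arrived at $y=X_{n-1}$, and put $\ell=n-t$. Then
$$Z_n=Z_t+\frac{t\ell}n(y-\overline X_t)^2=\frac{t\ell}n(y-y_1)(y-y_2),$$
where $y_1,y_2$ are determined by $n$ and the states before $t$, and $y_1+y_2=2\overline X_t$. Since $|y-\overline X_t|\ge r_0/8$ and $t/n\ge\frac12$,
$$\frac1{|Z_n|}\le\frac c\ell\Big(\frac1{|y-y_1|}+\frac1{|y-y_2|}\Big).$$

The arrival point has conditional density at most $c$. The probability of then resting for $\ell-1$ steps is at most $ce^{-c'\ell}$ in $\Omega$ and at most $ce^{-c'\ell/L}$ in $B$. Using (4) and $L\beta=p$, we bound (9) by $\eta_\sigma|\overline X_\sigma|$, where
$$\eta_\sigma=c\sum_{\substack{i\ge0,\ \ell\ge1\\ L\,\mid\,\sigma+i+\ell}}h(i)\Big(1+\frac i\ell\Big)\big(e^{-c'\ell}+pe^{-c'\ell/L}\big).$$
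The mean of $\eta_\sigma$ over a period is at most
$$\frac cL\sum_ih(i)(1+i+pL+pi\log L)\le cp\log L .$$
This proves (7).

Now remove the conditioning. Let $e_t$ be the second moment of the sum of all states before the first regeneration at or after time $t$. By (7),
$$e_{t+1}\le(1+2\eta_t/t)e_t+cpL+ct\,\mathbf P(|\overline X_t|>r_0/16).$$
The last term tends to zero by Theorem 3(i). For large $L$ the mean of $\eta$ is below $\frac14$, so $\prod_{t=m}^n(1+2\eta_t/t)\le2(n/m)^{1/2}$ for large $m$. Hence $e_t\le cpLt$ for large $t$.

The sum defining $e_t$ differs from $t\overline X_t$ by a variable of second moment at most $cL^2$. Taking $t=jL$ completes the proof. $\square$

Let $V$ be as in Lemma 2. For $y\in B$ put
$$\Lambda(T,y)=\frac{y^2\cdot\nabla V(T)}{k(y,\arg T)},$$
and let $\Lambda(T,y)=0$ if $y\in\Omega$ or $T=0$. Both $\nabla V$ and $\Lambda$ are homogeneous of degree one and globally Lipschitz in $T$. Define
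$$\Phi(T,Y,y)=V(T+Y)-V(T)-\nabla V(T)\cdot Y+\Lambda(T+Y,y)-\Lambda(T,y).$$
This function satisfies the assumptions of Lemma 5 uniformly in $T$.

**Proposition 7** *For large $L$ and $j$ we have $\mathbf E|T_{j+1}-T_j-Y_j|^2\le cp^2$. Moreover,*
$$\liminf_{n\to\infty}\frac1n\sum_{j\le n}\mathbf E\,\Phi(T_j,Y_j,x_{j+1})\ge-cp^{3/2}.$$

*Proof.* All variables below grow at most polynomially in $j$. By Theorem 3(i), the complement of $G_j\cap G_{j+1}$ is therefore negligible. On $G_j$ we have $|T_j|\le cpj$.

If $H_j$ is the mean of the states of block $j$, then
$$T_{j+1}-T_j=\frac1L\sum_{t\in\text{block }j}(X_t^2-2\bar x_jX_t)+\bar x_j^2-\frac{(H_j-\bar x_j)^2}{j+1}.\tag{10}$$
Apply the last assertion of Lemma 4(c) to $x^21_\Omega$ and $x1_\Omega$. This gives the first claim. It also gives $\mathbf E|H_j|^2\le cp$, since the block meets $B$ with probability at most $cp$. By this and Lemma 6, the last two terms of (10), multiplied by $|\nabla V(T_j)|$, have expected modulus $O(p^2)$.

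Let $u_j$ be the function of Lemma 4(c) for $f(x)=x^2-2\bar x_jx$ and the rectangle of block $j$. Put
$$V_j=V(T_j)+\nabla V(T_j)\cdot u_j(x_j).$$
Since $u_j$ is bounded and $V(T)\ge|T|^2/2$, we have $V_j\ge-c$. By (5) and (10),
$$\begin{aligned}\mathbf E(V_{j+1}-V_j)={}&\mathbf E\big(V(T_{j+1})-V(T_j)-\nabla V(T_j)\cdot(T_{j+1}-T_j)\big)\\&+\mathbf E\big(\nabla V(T_{j+1})\cdot u_{j+1}(x_{j+1})-\nabla V(T_j)\cdot u_j(x_{j+1})\big)+O(p^2).\end{aligned}\tag{11}$$

Write $u_j(y)=1_B(y)y^2/k(y,\varphi)+r_j(y)$, and regard $r_j(y)$ as a function of $(\varphi,a_1,a_2,\bar x_j)$. For $y\in B$ the function $k_\gamma(y)$ is smooth near $a_1=a_2=a$. By Lemma 4(c), the following hold in the region where $a_1-a$, $a_2-a$ and $\bar x_j$ are $O(p)$.

- The function $r_j(y)$ and its Lipschitz constant in $\varphi$ are at most $c(p^2+p1_B(y))$.
- Its Lipschitz constant in the other variables is at most $c(p^2+1_B(y))$.

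In one block $\varphi$ changes by at most $c/|T_j|$, and the other variables by at most $c/j$. Consequently
$$|r_{j+1}(y)|+|T_j|\,|r_{j+1}(y)-r_j(y)|\le c(p^2+p1_B(y)).$$
The remainders thus contribute $O(p^2)$ to (11), and
$$\mathbf E(V_{j+1}-V_j)=\mathbf E\,\Phi(T_j,T_{j+1}-T_j,x_{j+1})+O(p^2).$$

Finally, $|\Phi(T,Y+e,y)-\Phi(T,Y,y)|\le c|e|(|e|+|Y|+1_B(y))$. By the first claim and the Cauchy–Schwarz inequality, replacing $T_{j+1}-T_j$ by $Y_j$ costs $O(p^{3/2})$. Sum over $j$ and use $V_j\ge-c$. $\square$

*Proof of Theorem 3(iii).* Here $c_0$ and $O_0$ indicate constants that depend only on $V$, on $S$ and on the rates $k(y,\cdot)$ in $E_1,\dots,E_6$. They do not depend on $\kappa$ or $\mu_*$.

Let $y$ belong to a driver. Write $\partial=\partial_{y^2}$, $k=k(y,\arg T)$ and $D=1/k$. Taylor's formula gives, for $0\le t\le1$,
$$J_t\Phi=F_t+O_0\Big(\frac1{1+|T|}\Big),\qquad F_t=\partial^2V\int_0^tse^{-ks}\,ds+te^{-kt}\,\partial\Lambda .$$
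The function $F_t$ is homogeneous of degree zero in $T$. At $T=0$ such functions are evaluated at the angle used by the algorithm. Integration by parts and the identity $\Lambda=D\,\partial V$ give
$$F_1+k\int_0^1F_t\,dt=D(1-\theta(D))\,\partial^2V+\theta(D)\,\partial\Lambda=\mathcal L_{y^2,D}V.\tag{12}$$

On the drivers define
$$\psi(T,y)=\min(1,|T|)\frac{F_1}{1-e^{-k}}+\frac{b}{b'+|T|},$$
and put $\psi=0$ for all other $y$. Let $\Psi(T,Y,y)=\Phi(T,Y,y)+\psi(T+Y,y)$. On the drivers,
$$J_1\Psi-\psi\le\frac{c_0}{1+|T|}+b\Big(\frac{e^{-k}}{b'+|T+y^2|}-\frac1{b'+|T|}\Big).$$
Choose first $b'$ and then $b$ so large that the right side is nonpositive for all $T$. These choices involve only the drivers. By (12), after enlarging $c_0$, we have on the drivers
$$J_1\Psi\le\psi,\qquad k\int_0^1J_t\Psi\,dt\le\mathcal L_{y^2,D}V+\frac{c_0}{1+|T|}.\tag{13}$$
On the probes, $k\le2$ and $|J_t\Psi|$ is bounded by a constant that depends on $\kappa$ but not on $\mu_*$.

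The function $\psi$ is bounded, is Lipschitz in $T$, and vanishes for $y\in\Omega$. By Proposition 7,
$$\mathbf E|\psi(T_j+Y_j,x_{j+1})-\psi(T_{j+1},x_{j+1})|\le cp^{3/2}.$$
The terms involving $\psi$ therefore telescope up to this error, and
$$\liminf_{n\to\infty}\frac1n\sum_{j\le n}\mathbf E\big(\Psi(T_j,Y_j,x_{j+1})-\psi(T_j,x_j)\big)\ge-o(p).$$

On the other hand, Lemma 5 together with (2), (6) and (13) bounds the $j$th term, for large $j$, by
$$p\Big(-2+c_0\,\mathbf E\frac1{1+|T_j|}+c_\kappa\mu_*+o(1)\Big),$$
where $c_\kappa$ does not depend on $\mu_*$. Choose $\mu_*$ with $c_\kappa\mu_*\le\frac12$. For large $L$ we obtain
$$\liminf_{n\to\infty}\frac1n\sum_{j\le n}\mathbf E\frac1{1+|T_j|}\ge\frac1{c_0}.$$
Since $\mathbf E(1+|T_j|)^{-1}\le\mathbf P(|T_j|\le R)+1/R$, assertion (iii) holds with $R=2c_0$. $\square$

## 5 Comparison with updating at every step

The discontinuity of the principal axes does no harm by itself. To locate the source of the failure we include a short proof of this, based on an operator estimate of the kind used in [Lezaud 1998].

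Let $\pi$ be a bounded positive density on a bounded set $S\subset\mathbb R^d$. Consider symmetric proposal densities that are at least $c'$ on a fixed ball $\{|y|\le r\}$. Assume that the kernel
$$P_*(x,dy)=c'1_{\{|y-x|\le r\}}\min(1,\pi(y)/\pi(x))\,dy$$
satisfies $P_*^l(x,\cdot)\ge\delta\pi$ on $S$, for some $l$ and some $\delta>0$. This covers the rectangles and targets of Theorem 1. It also covers Gaussian proposals with eigenvalues in a compact subset of $(0,\infty)$.

**Proposition 8** *Under these assumptions, suppose that after an initial period the proposal for each $X_t$ is a Borel function of $(t,\overline X_t,\Sigma_t)$. Then $\frac1n\sum_{t<n}f(X_t)\to\pi(f)$ almost surely, for every bounded measurable $f$ and every initial distribution on $S$.*

*Proof.* Assume $|f|\le1$ and $\pi(f)=0$. Every kernel $P$ in use is reversible, so its norm on centred functions in $L^2(\pi)$ is at most $\lambda=(1-\delta)^{1/l}$. Let $\|g\|_2=1$, $b=\|g-\pi(g)\|_2$ and $0\le s\le1$. Expanding the exponential gives
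$$\|P(e^{sf}g)\|_2^2\le\lambda^2\|e^{sf}g\|_2^2+(1-\lambda^2)\pi(e^{sf}g)^2\le1-(1-\lambda^2)b^2+csb+cs^2 .$$
Hence $g\mapsto P(e^{sf}g)$ has norm at most $e^{cs^2}$.

Put $H(x)=(x,xx^T)\in\mathbb R^m$, where $m=d(d+3)/2$, and $\xi_t=\sum_{i<t}H(X_i)$. The pair $(X_{t-1},\xi_t)$ is an inhomogeneous Markov chain. The map $(y,\xi)\mapsto(y,\xi+H(y))$ preserves $\pi\otimes d\xi$. Therefore the operator
$$g\mapsto\int P_{t,\xi}(x,dy)\,e^{sf(y)}g(y,\xi+H(y))$$
has norm at most $e^{cs^2}$ on $L^2(\pi\otimes d\xi)$.

Start the pair, at any time, from the product of $\pi$ and the uniform distribution on a unit cube. After $n$ steps $\xi$ lies in a fixed set of volume at most $cn^m$. The sum of $f$ over these steps thus has exponential moment at most $cn^{m/2}e^{cs^2n}$. Chernoff's bound for $\pm f$ and the Borel–Cantelli lemma give the strong law from $\pi\otimes d\xi$-almost every starting point.

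It remains to show that the singular part of the law of $(X_{t-1},\xi_t)$ has mass tending to zero. Fix $X_0$ and a pattern of accepted moves with at least $d+2$ acceptances. On this event the accepted points $y_1,\dots,y_r$ have a joint density, and $\xi_t$ is a constant plus $\sum n_iH(y_i)$ with positive integers $n_i$.

The differential of this sum in $y_1,\dots,y_{d+1}$ is onto when these points are affinely independent. Indeed, the gradient of a nonconstant quadratic polynomial cannot vanish at all of them. So $(y_r,\xi_t)$ is absolutely continuous on this event. Almost surely the chain accepts infinitely many moves, and the proof is complete. $\square$

## Appendix

In Theorem 1 the rule is natural and the target is designed. If we design the rule instead, the failure occurs for every target and every $L\ge2$, and it is nearly total. Thus Proposition 8 extends to no other fixed updating interval.

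**Example.** *Let $\pi$ be a bounded positive density on a bounded set $S\subset\mathbb R^d$, let $L\ge2$ and let $\eta>0$. There are a set $A$ with $\pi(A)<\eta$ and a Borel rule, which selects one of two Gaussian proposals for block $j$ as a function of $(j,\bar x_j)$, such that almost surely*
$$\liminf_{n\to\infty}\frac1n\sum_{t<n}1_A(X_t)\ge1-\eta .$$

*Proof.* Let $\langle\cdot\rangle$ denote the distance to the nearest integer, let $X\sim\pi$, and put $h(x)=\omega x^{(1)}-b$, where $x^{(1)}$ is the first coordinate. As $\omega\to\infty$, the law of $\omega X^{(1)}$ modulo one tends to the uniform law. Fix $\omega$ so that every arc of length $\frac14$ has probability at least $\frac18$.

Choose $b$ so that $0$ is a Lebesgue point at which the density of $h(X)$ is positive. Then $\mathbf E\langle Lh(X)\rangle^{-1}=\infty$. Let $A=\{x:\langle Lh(x)\rangle<\kappa\}$, with $\kappa$ so small that $\pi(A)<\eta$.

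Put $\sigma_j=\sum_{t<jL}h(X_t)=jLh(\bar x_j)$ modulo one. If $\sigma_j\in[0,\frac12)$, block $j$ is *fast* and uses the covariance $I$. This kernel dominates $\delta\pi$ for some $\delta>0$. Otherwise the block is *slow* and uses a multiple of $I$ so large that a move occurs in the block with probability at most $\epsilon_0$. A slow block without a move is called *idle*.

Fix an integer $N$ and assume $\epsilon_0\le1/(2N)$. Since $L\ge2$, with probability $\delta^2$ the last two states of a fast block $j$ are fresh independent draws $X',X$ from $\pi$. Given $X$, the draw $X'$ places $\sigma_{j+1}$ in $[\frac58,\frac78)$ with probability at least $\frac18$. In that case the next
$$n(X)=\min\big(N,\lfloor1/(8\langle Lh(X)\rangle)\rfloor\big)$$
blocks are idle with probability at least $\frac12$.

Hence the idle run that follows a fast block, truncated at $N$, has conditional mean length at least $\Gamma_N=\delta^2\,\mathbf En(X)/16$. Here $\Gamma_N\to\infty$ as $N\to\infty$. These runs are disjoint. Apply the strong law for bounded martingale differences along the residue classes modulo $N+1$. It shows that fast blocks almost surely have upper frequency at most $1/\Gamma_N$. Similarly, slow blocks with a move have upper frequency at most $\epsilon_0$.

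During an idle run at $x\notin A$, the variable $\sigma_j$ rotates by a fixed angle of size at least $\kappa$ and stays in $[\frac12,1)$. Such a run has at most $1+1/(2\kappa)$ blocks. The upper frequency of times outside $A$ is therefore at most
$$\Big(2+\frac1{2\kappa}\Big)\Big(\frac1{\Gamma_N}+\epsilon_0\Big).$$
This is less than $\eta$ if $N$ is large and $\epsilon_0$ is small. $\square$
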